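# Correlation Hierarchy and a Quasi-Polynomial Boundary for Team-Maxmin Equilibrium with Fixed Team Size and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-player zero-sum extensive-form game is solved by one linear program. This fails when one side is a team whose members randomize independently, the setting of Team-Maxmin Equilibrium (TME). In this paper, we ask which team information structures allow a TME to be approximated in quasi-polynomial time against an arbitrary adversary. We consider classes of structures with a fixed number of members, each of whom moves polylogarithmically often. We first extend correlation plans to a hierarchy of linear programs. Second, we introduce the *fork number* of a structure with $N$ nodes. We prove that level $(\log N/\epsilon)^{O(1)}$ of the hierarchy has additive error at most $\epsilon$ throughout such a class if and only if the fork number at every scale $\eta$ is at most $(\log N/\eta)^{O(1)}$. This equivalence is unconditional, and it gives a quasi-polynomial approximation scheme. Finally, we show that every structure with a large fork number encodes gap-3SAT. Hence, if 3SAT requires circuits of size $2^{m^{\Omega(1)}}$ at all large lengths $m$, no algorithm gives such a scheme for one of these classes unless the hierarchy does.

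## 1 Introduction

The sequence form makes two-player zero-sum Extensive-Form Games (EFGs) solvable in polynomial time [Koller and Megiddo, 1992; von Stengel, 1996]. In many applications, however, one side consists of several agents who share a goal but have no common source of randomness. Team-Maxmin Equilibrium (TME) [von Stengel and Koller, 1997] describes their best guarantee. Computing it is hard in general [Celli and Gatti, 2018], and practical methods rely on global optimization [Zhang and An, 2020].

Zhang, An and Subrahmanian [2022] asked where the boundary between easy and hard games lies. They showed that a linear program over the polytope of von Stengel and Forges [2008] computes a TME under the *unique-path property*, where each member knows the team's past moves. They also showed that this polytope is inexact otherwise, although it greatly accelerates global optimization. Inexactness of one relaxation does not imply hardness, and their work leaves open what stronger relaxations can achieve.

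Other results do not settle this question. Sampling gives a quasi-polynomial approximation scheme in normal form [Hansen *et al.*, 2008], but it breaks down when the adversary observes the team. Structural algorithms for EFGs address the correlated variant of TME [Zhang, Farina and Sandholm, 2023; Carminati *et al.*, 2026]. Zheng, Sim and Varvitsiotis [2026] study sum-of-squares hierarchies for imperfect-recall games. Their explicit bound for general single-player games without absentmindedness is linear in the number of information sets.

**Contributions.** We obtain three results for teams of fixed size. *First*, we extend the correlation-based relaxation to a hierarchy and bound its convergence by a parameter of the information structure, the fork number. The bound is polynomial in the depth and holds whatever the adversary observes. *Second*, we prove lower bounds for *every* structure with a large fork number: the hierarchy needs many levels, and the structure encodes gap-3SAT. *Finally*, for polylogarithmic depth, these results match. Under a circuit lower bound for 3SAT, they characterize the classes that have a quasi-polynomial approximation scheme, and they show that the hierarchy provides one whenever any algorithm does.

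We use several known ideas. The hierarchy follows Sherali and Adams [1990]. Removing correlation by conditioning follows Barak, Raghavendra and Steurer [2011] and Brandão and Harrow [2013]. Proposition 3 adapts the clique-versus-independent-set protocol of Yannakakis [1991], and one step uses the symmetrization of Vapnik and Chervonenkis [1971]. Letting the adversary test for miscoordination goes back to Borgs *et al.* [2008]. Turning the failure of a relaxation into hardness is in the spirit of Raghavendra [2008].

## 2 Preliminaries

The team is $T=\{1,\dots,k\}$, where $k\ge2$ is fixed. Hidden constants may depend on $k$.

A *team information structure* $S$ is a tree with $N\ge4$ nodes. Each inner node is either *external* or belongs to a member. Members have information sets and perfect recall. An information set $J$ has an action set $\psi(J)$ with at least two actions; nodes with one action are treated as external. The *depth* $d\ge1$ is the largest number of moves of one member in a play.

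A game is *built on* $S$ if it arises by assigning the external nodes to chance or the adversary and replacing leaves by subtrees without team nodes. The adversary may have any information sets with perfect recall. The team's payoff $u$ lies in $[0,1]$. Every zero-sum game of a team against one adversary is built on some structure after rescaling.

The TME value $v^*$ is the largest payoff that independent behavioral strategies of the members guarantee. In an *$\epsilon$-TME*, the payoff is within $\epsilon$ of $v^*$ and no player gains more than $\epsilon$ by deviating.

For $W\subseteq T$, a *$W$-sequence* is a tuple of sequences of the members in $W$. The one leading to node $h$ is $\mathrm{seq}_W(h)$. We view such tuples as multisets of actions and denote multiset union by juxtaposition. A pure strategy *plays* a sequence if it chooses all its actions. Two sequences are *inconsistent* if they contain different actions of one information set.

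The *environment* is an auxiliary player $0$ who controls all external nodes with perfect information. A *profile* $\pi=(r_0,r_1,\dots,r_k)$ consists of realization plans. We write $r_W$ for the product of the plans in $W$, so $\pi$ reaches $h$ with probability $\pi(h)=r_0(h)r_T(h)$. By Kuhn's theorem, each player's plan may also be viewed as a mixed strategy.

## 3 Using Higher-Order Correlation Plans to Represent Independent Play

We now define the hierarchy. A *monomial* $m$ is a multiset of team actions. A behavioral team strategy $\beta$ induces the numbers $y(m)=\prod_{a\in m}\beta(a)$. *Level $D$* keeps a variable $y(m)$ for each $|m|\le D+kd$ and maximizes $v$ subject to

$$y(\emptyset)=1,\qquad y\ge0, \tag{1a}$$

$$\sum_{a\in\psi(J)}y(ma)=y(m)\qquad\forall J,\ |m|<D+kd, \tag{1b}$$

$$\sum_z u(z)\,\chi(z)\,r_A(z)\,y(m\,\mathrm{seq}_T(z))\ge v\,y(m)\qquad\forall r_A,\ |m|\le D. \tag{1c}$$

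Here $z$ ranges over the leaves of the game, $\chi$ gives chance probabilities, and $r_A$ ranges over the adversary's realization plans. Eq. (1b) contains the flow equations of the von Stengel–Forges polytope.

For fixed $v$, sequence-form duality turns (1) into a linear program of size $N^{O(D+d)}$ times a polynomial in the game size. We denote the optimum by $v_D$.

If $y(m)>0$, *conditioning* on $m$ gives $y_m(\cdot)=y(m\,\cdot)/y(m)$. For a monomial $\mu$, let $p_J(\mu)$ be the distribution $(y(\mu a)/y(\mu))_{a\in\psi(J)}$, taken uniform if $y(\mu)=0$. We round $y$ by solving another linear program:

$$\mathrm{err}(y)=\min_\beta\max_{r_0}\sum_J\sum_{h\in J}r_0(h)\,y(\mathrm{seq}_T(h))\,\big\|p_J(\mathrm{seq}_T(h))-\beta_J\big\|_1. \tag{2}$$

**Proposition 1.** *(a) $v_D\ge v^*$. (b) If $(y,v)$ satisfies (1), $|m|\le D$ and $y(m)>0$, then a minimizer in $\mathrm{err}(y_m)$ guarantees $v-\mathrm{err}(y_m)$. (c) A team strategy guaranteeing $v^*-\epsilon$ extends to an $O(\sqrt\epsilon)$-TME in polynomial time.* (All proofs are in the Appendix.)

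Our algorithm solves level $D$ by bisection on $v$. It then rounds every conditioning $y_m$ with $|m|\le D$ and returns the strategy with the smallest error.

## 4 Correlation Plans of Quasi-Polynomial Size

The algorithm is useful when $D$ is small. This section identifies the structures for which that happens.

### 4.1 A Boundary for Approximation

Fix distinct members $i$ and $j$. A *fork* $(J,\sigma,\sigma')$ consists of an information set $J$ of $i$ and distinct sequences $\sigma,\sigma'$ of $j$ that lead to nodes of $J$. Forks exist exactly when the unique-path property fails. Let $\pi(J,\sigma)$ be the probability of visiting $J$ at a node where the sequence of $j$ is $\sigma$.

An **$(n,\eta)$-fork system** consists of forks $(J,\sigma_J,\sigma'_J)$ at distinct information sets, all for the same pair $(i,j)$, together with weights $w_J>0$ summing to $1$ and a profile $\pi$, such that

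$$\min\{\pi(J,\sigma_J),\pi(J,\sigma'_J)\}\ge\eta w_J\quad\forall J,\qquad\qquad\sum_{J:\,\sigma_J=\sigma}w_J\le\frac1n\quad\forall\sigma.$$

That is, the forks are reached with substantial total probability, and they concern many different sequences of the teammate. The **fork number** $f(\eta)$ is the supremum of such $n$, or $1$ if no system exists.

**Theorem 1.** *Let $\mathcal C$ be a class of structures with $k$ members and $d\le(\log N)^{O(1)}$. Consider these statements, with exponents depending only on $\mathcal C$.*

1. *$f(\eta)\le(\log N/\eta)^{O(1)}$ for all $S\in\mathcal C$ and $\eta\in(0,1]$.*
2. *For all $\epsilon\in(0,1/2]$, level $D=(\log N/\epsilon)^{O(1)}$ satisfies $v_D\le v^*+\epsilon$ in every game built on a structure in $\mathcal C$.*
3. *An $\epsilon$-TME of every such game $G$ is computable in time $\exp((\log N/\epsilon)^{O(1)})\,\mathrm{poly}(|G|)$.*

*Statements 1 and 2 are equivalent, and they imply statement 3. All three are equivalent if, for some $\gamma>0$ and all large $m$, 3SAT on inputs of length $m$ requires circuits of size $2^{m^\gamma}$.*

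The negative direction rests on a result about individual structures. Here a *formula* is a 3CNF with three distinct variables in each clause.

**Theorem 2.** *There are constants $c_1,c_2,c_3>0$ such that the following holds whenever $S$ has an $(n,\eta)$-fork system.*

*(a) Given the system and a formula with at most $c_1n/d^3$ clauses, one can construct a game built on $S$ in time $\mathrm{poly}(N)$. Its value is $2/3$ if the formula is satisfiable. Its value is at most $2/3-c_2\zeta^2\eta^2/d^4$ if every assignment violates at least a $\zeta$ fraction of the clauses.*

*(b) If $n\ge d^4/c_3$, some game built on $S$ has $v_D\ge v^*+\Omega(\eta^2/d^4)$ for all $D\le c_3n/d^3$.*

### 4.2 Solving Games with a Small Fork Number

Fix $c\ge1$, and suppose that a number $F$ satisfies

$$F\ge\max\{d,\log_2N\},\qquad f(\eta)\le(F/\eta)^c\quad\forall\eta\in(0,1]. \tag{3}$$

**Theorem 3.** *There is a constant $C=C(k,c)$ with the following property. If $S$ satisfies (3), $\epsilon\in(0,1/2]$ and $D\ge(F/\epsilon)^C$, then every solution of (1a)–(1b) has a conditioning with $|m|\le D$ and $\mathrm{err}(y_m)\le\epsilon$. Thus, in every game $G$ built on $S$, we have $v_D\le v^*+\epsilon$, and a strategy guaranteeing $v^*-2\epsilon$ is computable in time $N^{O(D)}\mathrm{poly}(|G|)$.*

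To analyze conditioning, imagine many *copies* of the team. A *query* asks one copy for its action at one information set. If the earlier answers form the monomial $m$, a new query receives answer $a$ with probability $y(ma)/y(m)$. A repeated query receives its previous answer.

An adaptive procedure *decides* a set of answers if each of its transcripts either contains that set or contradicts it. A set $A$ of $W$-sequences is **$Q$-readable** if:

- no pure team strategy plays more than $Q$ of its elements; and
- a procedure making at most $Q$ queries to one copy decides all its elements.

Running that procedure is called *reading* the copy on $A$.

A **$Q$-witness** for $y$ consists of a member $i$, a partition $T=U\cup W$ with $i\in W$ and $U\ne\emptyset$, a set $B$ of information sets of $i$, a set $A$ of $U$-sequences, and a profile. Each $J\in B$ has a $W$-sequence $b_J$, a weight $\rho_J\in[1/(NQ),1]$, a *main set* $M_J\subseteq A$, and *reference sets* $R_J^j\subseteq A$ for $j\in U$. We require:

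- **(W1)** The sets $A$ and $\{b_Ja:J\in B,\ a\in\psi(J)\}$ are $Q$-readable, and $\sum_{J\in B}\rho_J\ge1/Q$. The profile visits $J$ with $W$-sequence $b_J$ with probability at least $\rho_J/Q$.
- **(W2)** For $\sigma$ in $M_J$ or $R_J^j$, the tuple $\sigma b_J$ leads to a node of $J$. Every element of $M_J$ differs from every element of $R_J^j$ in component $j$.
- **(W3)** We have $\sum_{\sigma\in M_J}y(\sigma b_J)\ge\rho_J/Q$ and $\sum_{\sigma\in R_J^j}y(\sigma)\ge1/Q$. Also, $\|p_J(\sigma b_J)-p_J(b_J)\|_1\ge1/Q$ for all $\sigma\in M_J$.

A witness is a correlation at forks that few queries can detect. The next proposition says that a rounding error always produces one.

**Proposition 2.** *Under (3), there is $Q_0=(F/\epsilon)^{O(1)}$, with $Q_0\ge F/\epsilon$, such that the following holds. If $y$ satisfies (1a)–(1b) at level at least $Q_0$ and $\mathrm{err}(y)>\epsilon$, then $y$ has a $Q_0$-witness.*

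We repeatedly condition on readings of witnesses. Entropy limits how often the same correlations can recur. The following proposition lets us limit how often new ones can appear.

**Proposition 3.** *Assume (3) and fix $i\ne j$. Pairs $(s,s')$ of pure team strategies can be assigned labels from a set of size $\exp(F^{O(1)})$. Each label specifies a cover $\mathcal K$, consisting of $F^{O(1)}$ information sets and sequences, and sets $Z,Z'$ of members' sequences not played by $s,s'$, respectively. Whenever $h,h'$ lie in one information set $J$ of $i$ and $\mathrm{seq}_j(h)\ne\mathrm{seq}_j(h')$, one of the following holds:*

- *$J\in\mathcal K$ or $\mathrm{seq}_j(h)\in\mathcal K$;*
- *a component of $\mathrm{seq}_T(h)$ is in $Z$, or a component of $\mathrm{seq}_T(h')$ is in $Z'$.*

## 5 Evaluation on Standard Structures

We evaluate the fork number analytically for four families.

**Unique-path structures.** There are no forks, so level $0$ already has rounding error zero. This recovers the tractable class of Zhang, An and Subrahmanian [2022].

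**Few non-unique-path information sets.** If there are at most $q\ge1$ of them, of any size, then $f\le q$. Theorem 3 gives an $\epsilon$-TME in time $\exp((qd\log N/\epsilon)^{O(1)})\,\mathrm{poly}(|G|)$.

Two-member one-shot games have $q=1$. Even there, a polynomial-time scheme would detect planted cliques [Eickmeyer, Hansen and Verbin, 2012]. Our scheme also allows the adversary to observe the team. Such an adversary can exploit every small support by having to distinguish a member's action from a uniformly random decoy.

**Members with few observations.** Suppose each member's pure strategies play at most $q$ sequences. Patrols that receive no signals have $q=d+1$. We have $\pi(J,\sigma)\le r_i(J)r_j(\sigma)$, and both $\sum_Jr_i(J)$ and $\sum_\sigma r_j(\sigma)$ are at most $q$.

Hence forks with $r_j(\sigma_J)<\eta/(2q)$ weigh at most $1/2$, and the others involve at most $2q^2/\eta$ sequences. Thus $f(\eta)\le4q^2/\eta$, however many information sets violate the unique-path property.

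**Three-player Kuhn poker with $n\ge3$ cards.** Member 2, holding card $t$ after member 1 checks, cannot distinguish her teammate's cards $t+1$ and $t+2$ modulo $n$. Choosing uniformly among $2n$ such deals shows $f(1/2)\ge n$.

By Theorem 2, approximating $v^*$ within some constant is NP-hard for games built on these structures. This concerns arbitrary payoffs, chance probabilities and adversary information, rather than Kuhn poker itself.

## 6 Conclusions

For fixed team size and polylogarithmic depth, the fork number determines when the correlation hierarchy approximates TME at polylogarithmic level. Under the stated circuit hypothesis, it also determines when any algorithm runs in quasi-polynomial time. Our exponents are large, and we make no claim about practical speed. Growing teams, deeper games, and prescribed adversary information are outside this characterization.

## Appendix: Proofs

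### A.1 Proof of Proposition 1

(a) The numbers induced by an optimal team strategy satisfy (1) with $v=v^*$.

(b) Put $x(h)=y_m(\mathrm{seq}_T(h))$, and let $r_T$ be induced by $\beta$. For a leaf $z$, telescoping writes $x(z)-r_T(z)$ as a sum over the team moves $(h,a)$ on its path. Each term is $x(ha)-x(h)\beta(a)$ times the $\beta$-probability of the remaining team moves.

Summing over $z$ bounds $\sum_zr_0(z)|x(z)-r_T(z)|$ by the sum in (2). Chance and any adversary strategy together define an $r_0$, so (1c) gives the claim.

(c) Let $r_T$ be the given strategy, and let $G_i(r_i',r_A)$ be the team's gain when member $i$ deviates to $r_i'$. Let each member deviate independently with probability $\lambda$. The resulting team strategy guarantees at most $v^*$, so

$$\max_{r'_T}\min_{r_A}\Big[u(r_T,r_A)+\lambda\sum_iG_i(r_i',r_A)\Big]\le v^*+O(\lambda^2).$$

The bracket is affine in $(r'_1,\dots,r'_k)$ and in $r_A$. Linear programming therefore finds one $r_A$ satisfying this bound for all $r'_T$.

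Since $u(r_T,r_A)\ge v^*-\epsilon$, members gain at most $\epsilon/\lambda+O(\lambda)$, and the adversary gains at most $\epsilon+O(\lambda^2)$. Take $\lambda$ of order $\sqrt\epsilon$. ∎

### A.2 Proof of Theorem 2

Round the weights down to multiples of $1/(2N)$ and renormalize. Round behavioral probabilities to multiples of $1/(2N^2)$, keeping each at least $1-1/(2N)$ times its old value. This changes $n$ and $\eta$ by constant factors, so we may assume that all numbers have $O(\log N)$ bits. Let $\beta$ be the team's behavior in $\pi$, and let the formula have $M\le n/(240d^3)$ clauses.

**Isolating the forks.** Exchange $\sigma_J$ and $\sigma_J'$ whenever the first is a prefix of the second. Each first sequence now carries weight at most $(d+1)/n\le2d/n$. The last action $a_J$ of $\sigma_J$ does not occur in $\sigma_J'$.

Keep only those $J$ preceded by a fixed number of moves of $i$, chosen to retain weight at least $1/d$. A play visits at most one of them.

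For an action $a$ of $j$, let $a^+$ be the next action at its information set in a fixed cyclic order. Select each action independently with probability $1/(10d)$. Keep $J$ if $a_J$ is selected and no other selected action $a$ has $a$ or $a^+$ in $\sigma_J\cup\sigma'_J\cup\{a_J^+\}$.

At most $5d$ other actions must be avoided, so $J$ is kept with probability at least $1/(20d)$. Conditional expectations give a selection retaining weight $w_*\ge1/(20d^2)$. For distinct retained actions $a_J$, the pairs $\{a_J,a_J^+\}$ are disjoint.

Greedily form $3M$ disjoint bins of forks, each of weight at least $w_*/(6M)$, keeping forks with equal $a_J$ together. This is possible because $2d/n\le w_*/(6M)$. Give each variable one bin per occurrence, and discard unused forks.

A random *test* $g$ consists of a uniform clause and one fork for each of its variables. The forks are drawn independently from those variables' bins, in proportion to $w$. The probability $\nu_J$ that $J$ appears satisfies

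$$\nu_J\le6w_J/w_*\le\Gamma\min\{\pi(J,\sigma_J),\pi(J,\sigma'_J)\},\qquad\Gamma=120d^2/\eta.$$

**The game.** Chance plays $r_0$ at the external nodes. Fix distinct actions $b_J^0,b_J^1\in\psi(J)$. Give each play two scores at $J$:

- The *false score* is $1/\pi(J,\sigma_J)$ if the play visits $J$ with $\sigma_J$.
- The *true score* is $1/\pi(J,\sigma'_J)$ if it visits $J$ with $\sigma_J'$ and takes $b_J^1$.

Otherwise the scores are zero. Let $S_g(z)$ be the sum of the three scores matching the signs of the literals in $g$.

At leaf $z$, chance sends signal $g$ with probability $\Pr[g](1+S_g(z))/(2\Gamma)$. These probabilities sum to at most $(1+\Gamma)/(2\Gamma)\le1$. With the remaining probability, the game ends with payoff zero.

The adversary sees only $g$. He either passes, giving payoff zero, or challenges, giving $(S_g(z)-1)/(S_g(z)+1)$. In all cases the team also loses $1$ if the play visited some $J$ with $\sigma_J$ and took $b^1_J$; call this event $E_J$. A team strategy therefore guarantees

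$$-\sum_J\Pr[E_J]-\frac1{2\Gamma}\,\mathbb E_g\max\{0,\,1-\mathbb E_zS_g(z)\}\le0. \tag{4}$$

Rescaling $[-2,1]$ to $[0,1]$ maps zero to $2/3$.

**Completeness.** Given an assignment, modify $\beta$ as follows. If the variable of $J$ is true, move all probability of $a_J$ to $a_J^+$ and play $b_J^1$ at $J$. If it is false, play $b_J^0$ at $J$.

By isolation, the expected scores at $J$ depend only on its own variable. A true literal has expected score at least $1$, and a false literal has score zero. No $E_J$ occurs. A satisfying assignment thus makes (4) zero.

**Soundness.** Fix a team strategy. Mark $J$ false if its expected false score is at least $1/4$, and true otherwise. Call $J$ *confused* if both expected scores are at least $1/4$.

Drawing one fork per variable gives an assignment through these marks. Hence the marks in a random test violate its clause with probability at least $\zeta$. In that event, either the test contains a confused fork or $\mathbb E_zS_g\le3/4$.

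If the second alternative has probability at least $\zeta/2$, then (4) is at most $-\zeta/(16\Gamma)$. Otherwise, $\sum_{J\text{ confused}}\nu_J\ge\zeta/2$. Member $i$ behaves identically throughout $J$, so a confused $J$ satisfies

$$\Pr[E_J]\,\Pr[J,\sigma'_J]=\Pr[J,\sigma_J]\,\Pr[J,\sigma'_J,b_J^1]\ge\frac{\nu_J^2}{16\Gamma^2}.$$

Since $\sum_J\Pr[J,\sigma'_J]\le1$, Cauchy–Schwarz gives $\sum_J\Pr[E_J]\ge\zeta^2/(64\Gamma^2)$. This proves (a).

**Lower bound for the hierarchy.** We use the following consequence of Schoenebeck [2008]. There are constants $\zeta,c'>0$ such that, for all large $M$, some formula with at most $M$ clauses has two properties:

- Every assignment violates at least a $\zeta$ fraction of its clauses.
- There are consistent distributions on assignments to all sets of at most $c'M$ variables, each supported on assignments satisfying the clauses within its set.

Apply the construction with $M=\Theta(n/d^3)$. In the completeness strategy, each action probability is a nonnegative function of at most one variable. For $D+kd+3\le c'M$, let $y(m)$ be the expectation of the product of these functions under the local distributions. Eqs. (1a)–(1b) follow from consistency.

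Every $\Pr[E_J]$ is identically zero as a function of the assignment. Every $\mathbb E_zS_g-1$ depends on three variables and is nonnegative when their clause holds. Multiplying by $m$ and taking local expectations gives (1c) with unscaled value zero. Together with (a), this proves (b). ∎

### A.3 Basic Lemmas

In A.3–A.6 we assume (3). Exponents may depend on $k$ and $c$, and *polynomial* means at most $(F/\epsilon)^{O(1)}$.

**Lemma 1.** *If a procedure makes at most $D+kd$ queries and decides a set $E$ of answers, then $\Pr[E]=y(E)$.*

*Proof.* Every transcript has probability $y$ of its answers. Run the procedure with the answers in $E$ filled in, and attach to each resulting node the value of $y$ on $E$ together with the answers so far. By (1b), each node's value is the sum of its children's values. The root has value $y(E)$, and the leaves are the transcripts containing $E$. ∎

Thus the joint law of readings is symmetric in the copies. It does not depend on their order or on additional queries. Given a transcript $m$, unused copies follow $y_m$. In particular, a $Q$-readable set $A$ satisfies

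$$\sum_{\sigma\in A}y(\sigma\mu)\le Q\,y(\mu)\qquad\text{for every monomial }\mu\text{ with }|\mu|+Q\le D+kd. \tag{5}$$

**Lemma 2.** *Let $X$ and $Y$ be readings of two copies. Suppose $X$ decides a set $\mathcal A$ of monomials, $Y$ decides a set $\{b_Ja\}$, and each outcome contains at most $2Q$ elements of its set. Then*

$$\sum_{\mu\in\mathcal A}\sum_Jy(\mu b_J)\,\|p_J(\mu b_J)-p_J(b_J)\|_1\le8Q^2\sqrt{2\,\mathrm I(X;Y)}.$$

*Proof.* Let $e=\sum_a|y(\mu b_Ja)-y(\mu)y(b_Ja)|$. Then $|y(\mu b_J)-y(\mu)y(b_J)|\le e$, so the corresponding summand is at most $2e$. Each outcome of $(X,Y)$ contains at most $4Q^2$ pairs. Hence the sum of all $e$ is at most $4Q^2\|P_{XY}-P_X\otimes P_Y\|_1$. Apply Pinsker's inequality. ∎

**Lemma 3.** *There is a constant $C_0$ with the following property. Let $Q\ge F$, and give forks for one pair $(i,j)$, at distinct information sets, weights $\omega_J$ of total at least $1/Q$. Suppose profiles $\pi,\pi'$ satisfy $\pi(J,\sigma_J),\pi'(J,\sigma'_J)\ge\omega_J/Q$. Then some first sequence carries weight at least $Q^{-C_0}$.*

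*Proof.* Average each player's two plans, which loses a factor of at most $2^{k+1}$. Normalize the weights and apply (3) with $\eta=2^{-k-1}Q^{-2}$. ∎

**Lemma 4.** *Let at most $k+1$ players randomize independently. Let $\varphi_1,\dots,\varphi_n$ map their joint pure strategies to $[0,1]$, each with mean at least $\gamma$. There are new independent strategies $\hat r$ and joint pure strategies $s^1,\dots,s^n$ such that*

$$\Pr_{\hat r}[s^e]\,\varphi_e(s^e)\ge\mathbb E\varphi_e/L\quad\forall e,\qquad L=(\log(4n/\gamma))^{O(1)}.$$

*Proof.* First consider one player. Since $\mathbb E\varphi_e\le\gamma/2+\int_{\gamma/2}^1\Pr[\varphi_e\ge t]\,dt$, some threshold $t_e$, with $p_e=\Pr[\varphi_e\ge t_e]$, satisfies $t_ep_e\ge\mathbb E\varphi_e/(2\ln(2/\gamma))$.

Draw $\max_e\lceil\ln(2n)/p_e\rceil$ independent pure strategies. With positive probability, for every $e$, one of the first $\lceil\ln(2n)/p_e\rceil$ draws has $\varphi_e\ge t_e$. Give the $l$-th draw mass proportional to $1/l$. The normalizing sum is $O(\log(4n/\gamma))$, which proves the claim.

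For several players, treat them in turn. After each step, fix in $\varphi_e$ the pure strategy just chosen for $e$. ∎

### A.4 Proof of Proposition 2

**Step 1: A profile that realizes the error.** Write $x(h)=y(\mathrm{seq}_T(h))$ and $p_h=p_J(\mathrm{seq}_T(h))$ for $h\in J$. Let $\xi_\beta(h)$ be the product of $\min\{\beta(a),p_g(a)\}$ over the team moves $(g,a)$ leading to $h$. Define

$$\Phi(\beta,\beta',r_0)=\sum_J\sum_{h\in J}r_0(h)\,\xi_\beta(h)\,\|p_h-\beta'_J\|_1.$$

This function is continuous, convex in $\beta'$, and linear in $r_0$. By Kakutani's theorem, there are $\beta,r_0$ such that $\beta$ minimizes $\Phi(\beta,\cdot,r_0)$ and $r_0$ maximizes $\Phi(\beta,\beta,\cdot)$. Let $\Phi^*$ be the value, $\xi=\xi_\beta$, and $\pi=(r_0,r_T)$ the resulting profile. Note that $\xi(h)\le\min\{x(h),r_T(h)\}$.

Run a play using any $r_0'$ and the distributions $p_h$. Let it *fail* at move $(g,a)$ with probability $1-\min\{\beta(a),p_g(a)\}/p_g(a)$. It reaches $h$ without failure with probability $r_0'(h)\xi(h)$. It fails at some point with probability $\Phi(\beta,\beta,r_0')/2\le\Phi^*/2$.

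A play has at most $kd$ team nodes, so $\sum_hr_0'(h)(x(h)-\xi(h))\le kd\Phi^*/2$ over those nodes. Therefore $\epsilon<\mathrm{err}(y)\le(1+kd)\Phi^*$. The information sets of some member $i$ contribute more than $\epsilon/(2k^2d)$ to $\Phi^*$. Let $\Phi_J$ be the contribution of $J$.

**Step 2: Choosing the two sides.** Give $h$ weight $r_0(h)\xi(h)\le\pi(h)$. Put $\alpha=\epsilon/(100k^2d^2)$ and $G_J=\Phi_J-3\alpha\pi(J)$. Keep only those $J$ with $G_J\ge\alpha/N$. Since $\sum_J\pi(J)\le d$, their $G_J$ sum to at least $46\alpha$.

Call $h$ *solid* if $\xi(h)\ge\alpha r_T(h)$ and its weight is positive. The other nodes of $J$ weigh at most $\alpha\pi(J)$.

For each $J$, start with its solid nodes and $W=\{i\}$. Suppose some $j\notin W$ has a sequence such that the remaining nodes with other $j$-sequences weigh less than $G_J/(4k)$. Delete those nodes, add $j$ to $W$, and repeat. In total, less than $G_J/4$ is deleted. The remaining nodes share a $W$-sequence $b_J$. Put $U=T\setminus W$.

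Call a remaining node *skew* if $\|p_h-p_J(b_J)\|_1\ge\alpha$. Since $\beta_J$ is a minimizer, comparison with $p_J(b_J)$ gives

$$\Phi_J\le3\alpha\pi(J)+G_J/2+2\cdot\text{weight(skew nodes)}.$$

So the skew nodes weigh at least $G_J/4$. In particular, $U\ne\emptyset$.

For each $j\in U$, assign its sequences at the remaining nodes one at a time to the lighter of two colors. By the stopping rule, each color class of nodes weighs at least $G_J/(8k)$. The *main part* of $J$ consists of the skew nodes with the heaviest color vector. Call the main part and the $2|U|$ color classes the *parts* of $J$.

Every part has $\pi$-probability at least $\omega_J=G_J/2^{k+3}$. Restrict to those $J$ with one common $U$, retaining $\sum_J\omega_J\ge\alpha':=\alpha/4^k$. We also have $\sum_J\omega_J\le2d$. Set $\rho_J=r_W(b_J)\ge\omega_J$.

**Step 3: A readable set of $U$-sequences.** For a part $P$ of $J$ and a pure environment strategy $e$, let $\varphi_P(e)$ be the sum of $r_U(h)$ over nodes $h\in P$ consistent with $e$. Those nodes have mutually exclusive $U$-sequences, so $\varphi_P\le1$. Moreover, $\rho_J\mathbb E\varphi_P=\pi(P)$.

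Lemma 4 gives a strategy $\hat r_0$ and pure strategies $e_P$, of masses $\lambda_P$, such that

$$\lambda_P\,\rho_J\,\varphi_P(e_P)\ge\omega_J/L. \tag{6}$$

We use one polynomial $L$ for all applications of Lemma 4 in this step. It does not depend on the threshold $\delta$ below.

Let $g(\sigma)$ be the sum of $\hat r_0(h)r_W(h)$ over nodes $h$ of $i$ with $\mathrm{seq}_U(h)=\sigma$. Then $g(\sigma)\le d$. For an inverse polynomial $\delta\le\alpha'/(2L)$, put $A=\{\sigma:g(\sigma)\ge\delta\}$.

For $\sigma\in A$, a draw of pure strategies from $(\hat r_0,r_W)$ is consistent with some such node with probability at least $\delta/d$. Hence some list of $O(d\log N/\delta)$ draws covers every $\sigma\in A$ in this sense. Simulate one play for each draw, querying a copy at the nodes of $U$.

This decides every $\sigma\in A$: the relevant play either reaches the node or leaves its path by contradicting $\sigma$. Every played element occurs along one of these plays. Thus $A$ is readable with a polynomial parameter.

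Call $P$ *good* if its nodes that are consistent with $e_P$ and have $U$-sequence in $A$ have total $r_U$ at least $\delta$. We claim that, for a small enough inverse polynomial $\delta$, the information sets with a bad part have total $\omega$-weight less than $\alpha'/2$.

Suppose not, and choose one bad part $P$ at each such $J$. If $\varphi_P(e_P)<2\delta$, retain all its nodes consistent with $e_P$. Otherwise, retain only those whose $U$-sequence is outside $A$. The retained nodes have total $r_U$ at least $\varphi_P(e_P)/2$.

Apply Lemma 4 to the members of $U$ and the events of playing to a retained node. We obtain retained nodes $h_J$ and one profile that reaches each $h_J$ with probability at least $\omega_J/(2L^2)$. By (6), every $U$-sequence $\sigma$ satisfies

$$\sum_{J:\,\mathrm{seq}_U(h_J)=\sigma}\omega_J\le2Ld\delta. \tag{7}$$

Indeed, the corresponding $\lambda_P\rho_J$ sum to at most $g(\sigma)$. If $\sigma\notin A$, then $g(\sigma)<\delta$. If $\sigma\in A$, every corresponding $\varphi_P(e_P)$ is below $2\delta$.

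Apply Lemma 4 also to all players and the events of visiting each color class. This gives a second profile that reaches one node of every class at $J$ with probability at least $\omega_J/L$. For any $j\in U$, we can therefore pair $h_J$ with a node of the opposite $j$-color to form a fork.

Lemma 3 now gives an inverse polynomial $\theta$, independent of $\delta$, with this property: for each $j\in U$, every subfamily of weight at least $\alpha'/(4k)$ has a sequence $\mathrm{seq}_j(h_J)$ carrying weight at least $\theta$.

Call a sequence *heavy* if it carries weight at least $\theta$ in the whole family. Each member has at most $2d/\theta$ heavy sequences. The $J$ for which some component of $\mathrm{seq}_U(h_J)$ is not heavy weigh at most $\alpha'/4$. By (7), the others weigh at most $(2d/\theta)^k\,2Ld\delta$. Choosing $\delta$ to make this less than $\alpha'/4$ proves the claim.

**Step 4: Forming the witness.** Keep those $J$ whose parts are all good. By (6), their main parts satisfy $\sum_J\lambda_P\rho_J\ge\alpha'/(2L)\ge\delta$. Hence, for some pure $e$, the set $B$ of those $J$ whose main part has $e_P=e$ satisfies $\sum_{J\in B}\rho_J\ge\delta$.

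The profile $(e,r_T)$ visits each $J\in B$ with $b_J$ with probability at least $\delta\rho_J$. Also, a draw from $r_U$, together with $e$, is consistent with such a node with probability at least $\delta$. The sampling argument of Step 3 therefore makes $\{b_Ja\}$ readable with a polynomial parameter.

Let $M_J$ consist of the $U$-sequences in $A$ of the main part. Let $R_J^j$ consist of those in $A$ of the class with the opposite $j$-color. Each of these sets has total $r_U$ at least $\delta$. By solidity, each of their elements satisfies

$$y(\sigma b_J)\ge\alpha\,r_U(\sigma)\,\rho_J. \tag{8}$$

All witness conditions now hold except the lower bound on the reference sets in (W3).

Let the polynomial $q$ bound $1/\alpha$, $1/\delta$ and both readability parameters. Fix $j\in U$ and write $\rho=\sum_{J\in B}\rho_J$. Put $t(\sigma)=\sum_{J\in B:\,\sigma\in R_J^j}\rho_J$. By (5) and (8), $y(\sigma)\ge(\alpha/q)r_U(\sigma)t(\sigma)$. Since $\sum_{\sigma\in A}r_U(\sigma)\le q$, Cauchy–Schwarz gives

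$$\sum_{J\in B}\rho_J\sum_{\sigma\in R^j_J}y(\sigma)\ \ge\ \frac\alpha q\sum_\sigma r_U(\sigma)t(\sigma)^2\ \ge\ \frac{\alpha(\delta\rho)^2}{q^2}\ \ge\ \frac{\rho^2}{q^5}.$$

Each inner sum on the left is at most $q$. Thus the $J$ whose inner sum is at least $\rho/(2q^5)$ have $\rho$-weight at least $\rho^2/(2q^6)$. Restrict $B$ to them, and repeat for each $j\in U$. All losses are polynomial. ∎

### A.5 Proof of Proposition 3

Put $\kappa=\lfloor f(2^{-k-1})\rfloor+1$ and $\kappa'=(4k+4)\kappa$. Two pairs $(h,h')$ as in the statement *clash* if they share $J$, share $\mathrm{seq}_j(h)$, have inconsistent first team sequences, or have inconsistent second team sequences.

There are no $\kappa$ pairwise non-clashing pairs. Otherwise, one pure team strategy would play all first sequences and another would play all second sequences. Let every member mix these two equally, and let the environment aim at a uniformly chosen one of the $2\kappa$ nodes. This gives a $(\kappa,2^{-k-1})$-fork system, a contradiction.

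Maintain a set $\mathcal F$ of *live* pairs, initially all of them. A member's sequence is *first-large* if it is inconsistent with the first team sequence of at least $|\mathcal F|/\kappa'$ live pairs. Define *second-large* similarly. Until $\mathcal F$ is empty, apply the first applicable rule.

1. If some $J$ or $\mathrm{seq}_j(h)$ is shared by at least $|\mathcal F|/\kappa'$ live pairs, add it to $\mathcal K$.
2. If $s$ plays a first-large sequence, choose one and add all sequences inconsistent with it to $Z$. Failing that, do the same for $s'$, second-large sequences, and $Z'$.
3. Add all first-large sequences to $Z$ and all second-large sequences to $Z'$.

After each step, delete the pairs for which the conclusion holds. The sets $Z,Z'$ remain unplayed by $s,s'$.

Rules 1 and 2 delete at least a $1/\kappa'$ fraction. Rule 3 deletes at least half. Indeed, each surviving pair clashes with fewer than $(2k+2)|\mathcal F|/\kappa'=|\mathcal F|/(2\kappa)$ live pairs. If more than half survived, greedy selection would find $\kappa$ non-clashing pairs.

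Thus there are $O(\kappa\log N)$ steps, each with $O(N)$ possible choices. The list of choices is the label. ∎

### A.6 Proof of Theorem 3

Suppose that every conditioning with $|m|\le D$ has error greater than $\epsilon$. We derive a contradiction using polynomially many queries. Taking $C$ large then makes every procedure below, and every use of Proposition 2, fit within level $D$.

**Step 1: Types of witnesses.** Set $Q_{\ell+1}=Q_\ell^{C_1}$, with $C_1$ chosen in Step 4. Start with a $Q_0$-witness, $\ell=0$, and $W_0=\emptyset$.

Suppose some $j\in W\setminus(W_0\cup\{i\})$ has one sequence that appears in the $b_J$ with total $\rho$-weight at least $1/Q_{\ell+1}$. Restrict $B$ to those $J$, add $j$ to $W_0$, increase $\ell$, and repeat.

The result is a $Q$-witness with $Q=Q_\ell$ and $\ell=|W_0|$. We have $b_J=\tau b'_J$ for a common $W_0$-sequence $\tau$. Each sequence of a member in $W\setminus(W_0\cup\{i\})$ carries weight less than $1/Q_{\ell+1}$. The set $\{b'_Ja\}$ is $Q$-readable: run the procedure for $\{b_Ja\}$ with the answers in $\tau$ filled in.

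The *type* of this witness is $(i,U,W_0)$. There are at most $k3^k$ types. The *scale* of $J$ is $\lfloor\log_2\rho_J\rfloor$, which takes $O(\log(NQ))$ values.

**Step 2: The process.** In each round, choose such a witness for $y_m$, where $m$ is the product of all answers in earlier rounds. Read $K$ unused *public* copies on $A$, $\{b_Ja\}$ and $\{\tau\}$. The number $K$ depends only on the type. Denote the answers in round $t$ by $\Theta_t$.

Each type keeps its own collection of *old* sequences, initially empty. In the current round:

- $J$ is *old* if all $b_J'a$ are old;
- $J$ is *repeated* if it is not old but occurred, at the same scale, in an earlier new round of this type;
- a pair $(\sigma,J)$ with $\sigma\in M_J$ is *fresh* if $\sigma$ is not old and $J$ is neither old nor repeated.

The *mass* of a pair is $y_m(\sigma b_J)$. The round is *new* if fresh pairs have mass at least $1/(4Q^2)$. After a new round, all elements of $A$ and $\{b_J'a\}$ become old.

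Stop after $R$ rounds, or once some type reaches a prescribed cap on its number of new rounds. We choose $R$ and the caps below.

**Step 3: There are few new rounds.** Fix a type. After the process stops, read $K$ unused *hidden* copies on all sets used by that type. Fill unanswered information sets with default actions, obtaining pure team strategies $s^1,\dots,s^K$.

For each $j\in U$ and $l\le K$, apply Proposition 3 to $s^1$ and the strategy $(s_U^l,s_W^1)$. Let $\mathcal L$ be the list of labels and $\mathcal K$ the union of the covers. We will take $K=Q^{O(1)}$, so both the entropy $\mathrm H(\mathcal L)$ and $|\mathcal K|$ are $Q^{O(1)}$.

Call a new round of this type *paid* if some fresh pair $(\sigma,J)$ has $J\in\mathcal K$ or has all components of $\sigma$ in $\mathcal K$. A tuple $\sigma$ can pay only once, and $J$ can pay only once per scale. There are therefore at most

$$|\mathcal K|^k+O(|\mathcal K|\log(NQ))=Q^{O(1)}$$

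paid rounds.

Condition on a history after which round $t$ is new and of this type. Let $I_t$ be the mutual information between $\mathcal L$ and $\Theta_t$ given this history. By Lemma 1, the public and hidden readings on this round's sets are exchangeable and follow $y_m$.

A copy plays at most $Q^2$ of the pairs. Thus $s^1$ plays $\sigma b_J$ for some fresh pair with probability at least $1/(4Q^4)$.

Say that $\mathcal L$ *blocks* $R_J^j$ if, for every $l$, each element of $R_J^j$ has a component in the set $Z'$ of label $(j,l)$. In that case, no hidden copy plays an element of $R_J^j$.

Suppose nothing is blocked and $s^1$ plays $\sigma b_J$ for a fresh pair. For each $j\in U$, choose $l$ and $\sigma'\in R_J^j$ with no component in the corresponding $Z'$. Apply Proposition 3 to nodes with sequences $\sigma b_J$ and $\sigma'b_J$. The first tuple is played by $s^1$, and $b_J$ is played by $(s^l_U,s^1_W)$. Hence $J\in\mathcal K$ or $\sigma_j\in\mathcal K$. This holds for every $j\in U$, so the round is paid.

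It remains to bound the probability $b$ that some set is blocked. By (W1) and (W3), a copy plays an element of any fixed $R_J^j$ with probability at least $Q^{-2}$. So, with probability at least $1/(2Q^2)$, at least $K/(2Q^2)$ public copies do.

Let $E$ be the event that some set is blocked and at least $K/(2Q^2)$ public copies play an element of the first blocked set. If $\mathcal L$ and $\Theta_t$ were independent, $E$ would have probability at least $b/(2Q^2)$.

Its true probability is at most $kN2^{-K/(2Q^2)}$. To see this, fix $(J,j)$ and independently swap each public reading with its hidden counterpart with probability $1/2$. The event requires all hits, of which there are at least $K/(2Q^2)$, to land on the public side. Take a union bound over $(J,j)$.

Pinsker's inequality now gives

$$b\le2Q^2\Big(kN2^{-K/(2Q^2)}+\sqrt{I_t/2}\Big).$$

Choose $K=O(Q^2\log(NQ))$ so that the first contribution is at most $1/(16Q^4)$. Since $Q^2\sqrt{2I_t}\le1/(16Q^4)+8Q^8I_t$, we obtain

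$$\Pr[\text{round }t\text{ is paid}\mid\text{history}]\ge\frac1{8Q^4}-8Q^8I_t.$$

By the chain rule, the expected sum of the $I_t$ is at most $\mathrm H(\mathcal L)$. Summing over rounds bounds the expected number of new rounds of this type by some $\bar\nu=Q^{O(1)}$. This bound is independent of $R$, the caps, and the exponent $C_1$ once $Q$ is given.

Set the cap to $\nu=\lceil2k3^k\bar\nu\rceil$. By Markov's inequality, the probability that any type reaches its cap is at most $1/2$.

**Step 4: Repeated information sets have small weight.** We claim that in every round their $\rho$-weight is at most $1/(2Q)$.

A repeated $J$ has a different $b'_J$ in its earlier occurrence. Its $i$-component is unchanged, so the difference concerns some $j\in W\setminus(W_0\cup\{i\})$.

If the claim failed, one earlier round and one such $j$ would account for weight at least $1/(2kQ\nu)$. The current and earlier $j$-sequences form forks. By (W1) and equality of scales, the two rounds' profiles reach their respective branches with probability at least $\rho_J/(2Q)$.

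Lemma 3 gives a current $j$-sequence of weight at least $(2kQ\nu)^{-C_0}=Q^{-O(1)}$. This exponent does not depend on $C_1$. Choosing $C_1$ larger contradicts Step 1 and proves the claim.

**Step 5: There are few other rounds.** Fix a type. Let $\Psi$ be the entropy, under the current $y_m$, of the transcript of an unused copy read on all sets that this type has made old.

Initially $\Psi=0$, and always $\Psi\ge0$. Conditioning does not increase its expectation. A new round of this type adds at most $2Q\ln N$.

Consider a round of this type that is not new. By Step 4 and (W3), the pairs with non-repeated $J$ have mass at least $1/(2Q^2)$. Hence pairs with old $\sigma$, or pairs with old $J$, have mass at least $1/(8Q^2)$.

In the first case, apply Lemma 2 to the old elements of $A$ and the set $\{b_Ja\}$. By (W3), its left side is at least $1/(8Q^3)$.

In the second case, use

$$\|p_J(\sigma\tau b'_J)-p_J(\tau b'_J)\|_1\le\|p_J(\sigma\tau b'_J)-p_J(b'_J)\|_1+\|p_J(\tau b'_J)-p_J(b'_J)\|_1.$$

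By (5), $\sum_{\sigma\in M_J}y_m(\sigma\tau b'_J)\le Qy_m(\tau b'_J)$. Apply Lemma 2 to $\{\sigma\tau:\sigma\in A\}\cup\{\tau\}$ and the set $\{b'_Ja:J\text{ old}\}$. Its left side is at least $1/(8Q^4)$.

In both cases, one set is decided by the reading that defines $\Psi$, and the other is decided by a public copy. Their mutual information is at least $Q^{-O(1)}$, so $\Psi$ decreases by at least this much in expectation.

Together with Step 3, this bounds the expected number of all rounds of this type by $Q^{O(1)}$, independently of $R$.

**Step 6: Conclusion.** Summing over types bounds the expected length of the process by a polynomial independent of $R$. But the process runs for all $R$ rounds with probability at least $1/2$. A larger polynomial $R$ gives a contradiction.

All public, hidden and auxiliary readings use polynomially many queries, as required. The algorithmic statements follow from Proposition 1 and bisection to accuracy $\epsilon$. ∎

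### A.7 Proof of Theorem 1

Statement 1 gives (3) with $F=(\log N)^{O(1)}$. Theorem 3 then gives statement 2. Applying it with accuracy $\Theta(\epsilon^2)$ and using Proposition 1(c) gives statement 3.

Assume statement 2 and consider an $(n,\eta)$-fork system. Either $n=O(d^4)$, or Theorem 2(b) gives a gap $\Omega(\eta^2/d^4)$ up to level $c_3n/d^3$. In the latter case, statement 2 forces $c_3n/d^3\le(d\log N/\eta)^{O(1)}$. Statement 1 follows.

Finally, suppose statement 3 holds and statement 1 fails. For arbitrarily large $a$, some structure in $\mathcal C$ has an $(n,\eta)$-fork system with $n>(\log_2N/\eta)^a$. Then $n\ge2^a$, and $d$, $\log N$ and $1/\eta$ are all at most $n^{O(1/a)}$.

By the PCP theorem, in the form of Håstad [2001], 3SAT reduces in polynomial time to distinguishing satisfiable formulas from formulas in which every assignment violates a fixed positive fraction of the clauses. Hardwire the structure and its fork system. Theorem 2(a) and statement 3 then give circuits of size $\exp(n^{O(1/a)})$ for 3SAT at a length $m=n^{\Omega(1)}$. The hidden constants do not depend on $a$. For large $a$, this contradicts the circuit hypothesis. ∎
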